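# On planar measures with the same Lloyd map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm for uniform quantization moves $N$ points to the barycenters of $N$ power cells of equal mass. We ask whether this map determines the target measure. In the plane there are exceptions for every $N$, and we find all of them among bounded densities that are continuous and positive on a bounded convex domain. For $N\ge3$, such a target shares its Lloyd map with another one if and only if it is the normalized hyperbolic area of a domain in a Klein model and the area of each cell is a multiple of $2\pi$. The exceptions come in two-parameter families. As a by-product, for every $N\ge 2$ we give an explicit semi-algebraic density with a finite symmetry group whose quantization functional is invariant under all rotations.

## 1 Introduction

Uniform quantization replaces a probability measure $\mu$ by a cloud $Y=(y_1,\dots,y_N)$ chosen to minimize
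$$F_N^\mu(Y)=\frac12W_2^2\Big(\mu,\frac1N\sum_{i=1}^N\delta_{y_i}\Big).$$
Lloyd's algorithm iterates the map $B_N^\mu$ that sends $Y$ to the barycenters of its optimal transport cells. Portales, Cazelles and Pauwels [10] prove that the iterates converge when $\mu$ has a compactly supported, globally subanalytic density. Their method passes information from the target to the functional: a tame density gives a tame $F_N^\mu$. They also observe that a rotation invariance of $\mu$ prevents the minima of $F_N^\mu$ from being isolated.

We study the opposite direction. *Can two different targets generate the same Lloyd sequence from every initialization? Can the functional have a continuous symmetry that the target lacks?*

**Identification of measures from quantization losses.** When the weights of the Dirac masses are optimized, Liu and Pagès [8] show that the quadratic quantization functional determines $\mu$ as soon as $N=2$. This is the closest earlier result we know. That functional is linear in $\mu$, whereas equal-mass cells depend on the unknown measure. Distances to two-point measures with arbitrary weights are used in [14] to identify finitely supported measures. Bourne, Pearce and Roper [6] recover a power diagram from the volumes and barycenters of its cells, the measure being known.

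For two cells, our questions are weighted relatives of Ulam's floating body problem [1, 12, 13] and of reconstruction from centers of buoyancy [7]. There the data involve a single cut. Here two planar measures must agree on a family of partitions of dimension $2N-3$, so one might expect uniqueness for large $N$. We show that uniqueness fails for every $N$, and that for $N\ge3$ it fails only for hyperbolic area.

**Holonomy and rigidity of equal-mass partitions.** Our construction redraws each power diagram with parallel edges by solving a differential equation along the edges. In the main example this is the equation of a rolling ball, whose holonomy is classically related to area (see [4]). The redrawn cells close up when their hyperbolic areas are multiples of $2\pi$.

For the converse we use partitions into three convex sectors, studied topologically in [3]. Two targets with the same Lloyd map yield a solution of a linear overdetermined system on the space of these partitions. A Fourier mode of this solution produces a Killing tensor of the Euclidean plane. The classical polynomial form of such tensors then identifies the density.

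**Organization of the paper and notations.** Section 2 states the results, which are proved in Sections 3 and 4. Section 5 discusses other weights and dimensions, and Appendix A proves two elementary lemmas. We write $v^\perp=Rv$ for the rotation of $v\in\mathbb R^2$ by $\pi/2$, and $\hat x=(x,1)\in\mathbb R^3$. The set of clouds with two equal points is $D_N$.

## 2 Main results

### 2.1 Assumptions on the target measure

**Assumption 1.** The probability measure $\mu$ on $\mathbb R^2$ has a density $f$ that is bounded, continuous and positive on a bounded open convex set $\Omega$, and zero elsewhere.

We call such measures *targets*. We use the following standard facts (see [2] and [9, Proposition 1]). For $Y\notin D_N$ there is $w\in\mathbb R^N$ such that the power cells
$$C_i=\{x:\ \|x-y_i\|^2-w_i\le\|x-y_j\|^2-w_j\ \text{ for all }j\}$$
all have mass $1/N$. Any such cells describe the unique optimal transport plan. Moreover,
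$$B_N^\mu(Y)=\Big(N\int_{C_i}x\,d\mu\Big)_{i=1}^N,\qquad \nabla F_N^\mu(Y)=\frac1N\big(Y-B_N^\mu(Y)\big).$$

Two targets are *$N$-twins* if they have the same map $B_N$. To reformulate this, consider the compact convex set (compare [5])
$$K_N(\mu)=\Big\{\Big(N\int x\,d\mu_i\Big)_{i=1}^N:\ \mu=\sum_i\mu_i,\ \mu_i\ge0,\ \mu_i(\mathbb R^2)=\frac1N\Big\},$$
and its support function $H_\mu$. Expanding the cost gives
$$F_N^\mu(Y)=\frac12\int\|x\|^2d\mu+\frac{\|Y\|^2}{2N}-\frac{H_\mu(Y)}N .$$
Outside $D_N$ we have $H_\mu(Y)=\langle Y,B_N^\mu(Y)\rangle$ and $\nabla H_\mu=B_N^\mu$. Therefore
$$\mu,\nu\text{ are }N\text{-twins}\iff K_N(\mu)=K_N(\nu)\iff F_N^\mu-F_N^\nu\text{ is constant}.\tag{2.1}$$

### 2.2 Targets that are not determined by their Lloyd map

Let $P(x)=\hat x^T\mathsf P\hat x$, where $\mathsf P$ is a real symmetric $3\times3$ matrix. We call $P$ *normalized* if $\det\mathsf P=1$. Then $\mathsf P$ is either positive definite or of signature $(+,-,-)$. In the second case we call $P$ *hyperbolic*.

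For hyperbolic $P$, a component $\mathcal D$ of $\{P>0\}$ is a convex region bounded by an ellipse, a parabola or a branch of a hyperbola. The function $\rho=P^{-3/2}$ is the area density of the Klein model of curvature $-1$ attached to this conic. The basic example is $P=1-\|x\|^2$. We write $\rho(C)=\int_C\rho$.

**Definition 2.1.** A target is *$N$-resonant* if, for some hyperbolic $P$,
$$f=\rho/\rho(\Omega)\ \text{ on }\Omega\qquad\text{and}\qquad\rho(\Omega)\in2\pi N\,\mathbb Z .$$

The shape of $\Omega$ is otherwise arbitrary. Since $f$ is bounded, $\overline\Omega$ lies in one component $\mathcal D$.

**Theorem 2.2.** *Let $N\ge3$. A target $\mu$ has an $N$-twin different from itself if and only if it is $N$-resonant. In that case it belongs to a two-parameter family of pairwise distinct $N$-twins.*

**Example 2.3.** By (3.1) below, $\log\rho$ is strictly convex. Hence uniform densities, truncated Gaussians and all other log-concave targets are determined by $B_N$ for each $N\ge3$. The normalization of $P$ shows that $f$ determines $\rho(\Omega)$, so every target is determined by $B_N$ for all but finitely many $N$.

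### 2.3 A symmetry of the functional that the target lacks

Let $N\ge2$, $n=N+1$ and $0\le\alpha<\arcsin(1/n)$. Let $\Omega_\alpha$ be the convex domain with support function
$$h_\alpha(t)=\frac1n\Big(\sqrt{n^2-1}\,\cos\alpha+\sin\alpha\,\cos nt\Big),$$
and let $\mu_\alpha$ have density $\frac1{2\pi N}(1-\|x\|^2)^{-3/2}$ on $\Omega_\alpha$.

**Theorem 2.4.** *The measures $\mu_\alpha$ and all their rotations about the origin are targets with the same map $B_N$. The functional $F_N^{\mu_\alpha}$ is invariant under all rotations about the origin, although for $\alpha>0$ the symmetry group of $\mu_\alpha$ is finite.*

These densities are semi-algebraic, so they satisfy the hypotheses of [10]. No critical point of $F_N^{\mu_\alpha}$ is isolated. The rotations of $\mu_\alpha$ form a continuum of measures that are all at the same Wasserstein distance from any given uniform $N$-point cloud.

## 3 Construction of twins

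### 3.1 A transport equation and its holonomy

Fix a hyperbolic $P$ and a component $\mathcal D$, and put $\phi=\sqrt P$. After translating $x$ to the origin, $\phi\nabla^2\phi(x)$ is the Schur complement of the entry $P(x)$ in $\mathsf P$. Hence
$$\nabla^2\phi\prec0,\qquad\det\nabla^2\phi=\phi^{-4}.\tag{3.1}$$

Along a Lipschitz path $x(t)$ in $\mathcal D$, we transport $(\chi,\psi)\in\mathbb R^2\times\mathbb R$ by
$$\dot\chi=\frac{\psi}{\phi(x)}\,\dot x,\qquad\dot\psi=\frac{\langle\nabla P(\chi),\dot x\rangle}{2\phi(x)}.\tag{3.2}$$
This system is affine in $(\chi,\psi)$ and preserves $W(\chi,\psi)=\psi^2-P(\chi)$. One solution is $p(x)=(x,\phi(x))$, which lies on the quadric $\Sigma=\{W=0\}$. For $P=1-\|x\|^2$, it describes the points of a unit ball rolling with velocity $\dot x/\phi(x)$, relative to the center.

The linear part of the transport maps the tangent planes $T_{p(x)}\Sigma=\{(g,\langle\nabla\phi,g\rangle)\}$ to one another. On them it reads
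$$\dot g=\sigma\dot x,\qquad\sigma=\langle\nabla\log\phi(x),g\rangle.\tag{3.3}$$

**Lemma 3.1.** *Let $C\subset\mathcal D$ be a compact convex body with $\rho(C)\in2\pi\mathbb Z$. The transport (3.2) around $\partial C$ is the identity of $\mathbb R^3$. Moreover, every solution of (3.3) along $\partial C$ satisfies*
$$\oint\rho(x)\det(g,\dot x)\,dt=0,\qquad\oint x\,\rho(x)\det(g,\dot x)\,dt=0.\tag{3.4}$$

*Proof.* The linear part of the transport preserves the quadratic part $W_2$ of $W$. On tangent planes, $W_2$ equals $-\phi\langle\nabla^2\phi\,g,g\rangle$, which is positive definite. By (3.1), $I=\phi^2R\nabla^2\phi$ satisfies $I^2=-\mathrm{Id}$, and it is skew for this metric. It is thus a quarter turn, and it commutes with the transport.

The coefficient matrices of (3.3) are $\Theta_i=e_i(\nabla\log\phi)^T$, and the curvature is
$$\partial_1\Theta_2-\partial_2\Theta_1+\Theta_2\Theta_1-\Theta_1\Theta_2=\phi^{-1}R\nabla^2\phi=\rho I .$$
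By Green's formula in an orthonormal frame, the holonomy of (3.3) around $\partial C$ is a rotation of angle $\pm\rho(C)$, hence the identity.

The affine holonomy fixes the base point $p$ and preserves $W$. Its linear part $L$ therefore preserves $dW_p$ and $W_2$, and it is the identity on $T=\ker dW_p$. For every $v$, the vector $Lv-v$ lies in $T$ and is $W_2$-orthogonal to $T$, so it vanishes. This proves the first claim.

Finally, write $g=Ig^*$. Then $g^*$ is a periodic solution of (3.3), with coefficient $\sigma^*$, and
$$\dot\sigma^*=\phi^{-1}\langle\nabla^2\phi\,g^*,\dot x\rangle=-\rho\det(g,\dot x).$$
The integrals in (3.4) are $-\oint\dot\sigma^*=0$ and $-\oint x\dot\sigma^*=\oint\sigma^*\dot x=\oint\dot g^*=0$. ∎

**Remark 3.2.** If a periodic solution of (3.2) along $\partial C$ stays in $p(\mathcal D)$, then $\dot\chi/\phi(\chi)=\dot x/\phi(x)$. The closed curve $\chi$ has the same oriented tangents as $\partial C$, so it bounds a convex body in $\mathcal D$. The system (3.2) along $\chi$ is the same as along $x$.

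### 3.2 Redrawing the power diagrams

Let $\mu$ be $N$-resonant, and let $x_0$ be the unique maximizer on $\overline\Omega$ of some linear form $\ell$. By Lemma 3.1, transporting $q\in\Sigma$ from $x_0$ gives a single-valued function $(\chi_q,\psi_q)$ on $\partial\Omega$.

Let $\mathcal A$ be the component containing $p(x_0)$ of the open set $\{q\in\Sigma:\psi_q>0\text{ on }\partial\Omega\}$. For $q\in\mathcal A$ the solution stays in $p(\mathcal D)$, by connectedness. Hence $\chi_q$ bounds a convex domain $\Omega_q$. Let $\mu_q$ be the normalized restriction of $\rho$ to $\Omega_q$.

**Proposition 3.3.** *The targets $\mu_q$, $q\in\mathcal A$, are pairwise distinct $N$-twins of $\mu$.*

*Proof.* The point $\chi_q(x_0)$ is the unique maximizer of $\ell$ on $\overline{\Omega_q}$, and $q=p(\chi_q(x_0))$. So the targets are distinct.

Fix $Y\notin D_N$, and let $C_i$ be the cells of $\mu$, intersected with $\overline\Omega$. Their boundaries form a finite connected planar graph $\Gamma$. Every loop in $\Gamma$ is homotopic to a product of conjugates of cell boundaries and their inverses, and $\rho(C_i)\in2\pi\mathbb Z$. By Lemma 3.1, $(\chi_q,\psi_q)$ extends to a single-valued solution on $\Gamma$.

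*Step 1: $\psi_q>0$ on $\Gamma$.* Put $\sigma=\psi_q/\phi(x)$ and $\xi=\nabla P(\chi_q)-\sigma\nabla P(x)$. From (3.2),
$$\dot\sigma=\frac{\langle\xi,\dot x\rangle}{2P(x)},\qquad\dot\xi=-\dot\sigma\,\nabla P(x).$$
On a straight edge of direction $u$, the function $\langle\xi,u\rangle$ solves a scalar linear homogeneous equation, so $\sigma$ is monotone. The minimum of $\sigma$ on $\Gamma$ is thus attained on $\partial\Omega$ or at an interior vertex. In the second case, $\langle\xi,u\rangle\ge0$ for all edge directions at that vertex. These positively span the plane, so $\xi=0$ there. By linearity $\xi=0$ on $\Gamma$, and $\sigma$ is constant. In both cases $\min_\Gamma\sigma>0$.

*Step 2: the redrawn cells.* By Remark 3.2, $\chi_q(\partial C_i)$ bounds a convex body $C_i^q$. When we add the winding numbers of these curves, the interior edges cancel. Thus $\sum_i\mathbf 1_{C_i^q}=\mathbf 1_{\Omega_q}$ almost everywhere.

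*Step 3: masses and barycenters.* Let $q(\varepsilon)$ be a smooth path in $\mathcal A$. The derivative $\partial_\varepsilon(\chi_q,\psi_q)$ is tangent to $\Sigma$ and solves the linear part of (3.2). By Remark 3.2, $g=\partial_\varepsilon\chi_q$ solves (3.3) along $\partial C_i^q$. The derivatives of $\int_{C_i^q}\rho$ and $\int_{C_i^q}x\rho$ are the integrals in (3.4). They vanish, because the proof of (3.4) used only the periodicity of $g$. So $C_i^q$ has the same $\rho$-mass and barycenter as $C_i$.

It follows that $\mu_q$ is $N$-resonant and that $B_N^\mu(Y)\in K_N(\mu_q)$. Since $Y$ was arbitrary, $H_\mu\le H_{\mu_q}$. By Remark 3.2, the construction started from $\Omega_q$ at $\chi_q(x_0)$ has the same set $\mathcal A$, and it returns $\Omega$ for the parameter $p(x_0)$. Hence $H_{\mu_q}\le H_\mu$, and (2.1) applies. ∎

*Proof of Theorem 2.4.* Take $P=1-\|x\|^2$ and $r=\sqrt{n^2-1}$. The disc $\Omega_0$ has radius $r/n$ and $\rho(\Omega_0)=2\pi(n-1)=2\pi N$, so $\mu_0$ is $N$-resonant. Along $x=(r/n)e^{it}$, system (3.2) becomes
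$$\dot\chi=ir\psi e^{it},\qquad\dot\psi=-r\langle\chi,ie^{it}\rangle .$$
It is solved by
$$\chi=(h_\alpha+i\dot h_\alpha)e^{it},\qquad\psi=\tfrac1n(\cos\alpha-r\sin\alpha\cos nt).$$
We have $\|\chi\|^2+\psi^2=1$ at $t=0$, and $\psi>0$ for all $t$ in the stated range of $\alpha$. The curve $\chi$ has support function $h_\alpha$, so $\mu_\alpha$ is a twin of $\mu_0$ by Proposition 3.3.

Since $\mu_0$ is rotation invariant, every rotation of $\mu_\alpha$ is also a twin of $\mu_0$. By (2.1), $F_N^{\mu_\alpha}$ differs from $F_N^{\mu_0}$ by a constant, so it is rotation invariant. For $\alpha>0$ the domain $\Omega_\alpha$ is not a disc, so its symmetry group is finite. ∎

## 4 Rigidity of the Lloyd map

We prove the converse first for $N=3$, and then reduce the general case to this one.

### 4.1 The space of equal-mass fans

Let $u_\theta=(\cos\theta,\sin\theta)$. The ray integrals
$$m_j(a,\theta)=\int_0^\infty t^jf(a+tu_\theta)\,dt$$
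are continuous and positive on $\Omega\times\mathbb R$. For $\varphi(x)=1$ or $x$, the integral of $\varphi f$ over the sector with apex $a\in\Omega$ swept from $\theta$ to $\tilde\theta$ is $C^1$. Its differential is $\Lambda(a,\tilde\theta)-\Lambda(a,\theta)$, where
$$\Lambda(a,\theta)=\int_0^\infty(\varphi f)(a+tu_\theta)\,\big(\langle u_\theta^\perp,da\rangle+t\,d\theta\big)\,dt.\tag{4.1}$$
For smooth $f$ this is Reynolds' formula. In general, approximate $f$ locally uniformly in $\Omega$ by uniformly bounded smooth functions supported in $\Omega$. The ray integrals then converge locally uniformly.

Let $S(a,\theta)=\int_0^\theta m_1(a,\vartheta)\,d\vartheta$ be the mass swept from direction $0$. For $(a,s)\in\Omega\times\mathbb R$ and $k\in\mathbb Z$, define the $C^1$ function $\theta_k$ by $S(a,\theta_k)=s+k/3$. Then $\theta_{k+3}=\theta_k+2\pi$, and the sector $C_k$ between $\theta_k$ and $\theta_{k+1}$ has mass $1/3$. The convex fans form the open set
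$$\mathcal F=\{(a,s)\in\Omega\times\mathbb R:\ \theta_{k+1}-\theta_k<\pi\text{ for all }k\}.$$

Write $u_k=u_{\theta_k}$, $m_j^k=m_j(a,\theta_k)$ and $b_k=\int_{C_k}x\,d\mu$. Set
$$t_k=m_1^k/m_0^k>0,\qquad V_k=m_2^k-(m_1^k)^2/m_0^k>0,\qquad M(a)=m_0(a,0),$$
so that $\partial_1M=-f$. Formula (4.1) gives, for every $k$,
$$J:=ds+M\,da_2=m_0^k\big(\langle u_k^\perp,da\rangle+t_k\,d\theta_k\big),\tag{4.2}$$
$$db_k=u_{k+1}\gamma_{k+1}-u_k\gamma_k,\qquad\text{where }\gamma_k=t_kJ+V_k\,d\theta_k.\tag{4.3}$$
The form $J$ is the mass flux across any one of the three rays. The next lemma is proved in Appendix A.

**Lemma 4.1.** *The set $\mathcal F$ is connected, projects onto $\Omega$, and contains $U\times\mathbb R$ for some open disc $U$.*

Now let $\nu$ be a $3$-twin of $\mu$. Primes denote the objects attached to $\nu$.

**Lemma 4.2.** *There is a $C^1$ diffeomorphism $\mathcal F\to\mathcal F'$ preserving $(\theta_0,\theta_1,\theta_2)$. Under this identification $b_k'=b_k$, and the apex $a'(a,s)$ is $\frac13$-periodic in $s$. Moreover, for a continuous function $\sigma>0$,*
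$$J'=J/\sigma,\qquad da'=\sigma\,da\ \text{ on }\ker J.\tag{4.4}$$

*Proof.* The positive numbers $c_k=\sin(\theta_{k+2}-\theta_{k+1})$ satisfy $\sum_{k=0}^2c_ku_k=0$. So (4.2) yields
$$J=\kappa\sum_{l=0}^2c_lt_l\,d\theta_l,\qquad\kappa=\Big(\sum_{l=0}^2c_l/m_0^l\Big)^{-1}.\tag{4.5}$$
If all the $d\theta_l$ vanish on a tangent vector, then so do $J$, $da$ and $ds$. Thus the angles are local coordinates on $\mathcal F$. They are global coordinates: two translates of a convex fan have a pair of nested sectors, and these have different masses if the apexes are distinct points of $\Omega$.

Given the angles, choose sites with $y_k-y_{k-1}=c_ku_k^\perp$. Their power diagrams are exactly the translates of the fan. Hence some translate, with apex $a'$, divides $\nu$ equally, and its first moments are the $b_k$.

Suppose that $a'\notin\Omega'$. A half-plane bounded by a line through $a'$ misses $\Omega'$, and some $u_k$ points into its interior. Turning this ray slightly does not change the partition of $\nu$, so $\partial b_l/\partial\theta_k=0$ for all $l$. By (4.3), all the $\gamma_l$ vanish on $\partial/\partial\theta_k$, contradicting (4.5). So $a'\in\Omega'$. Exchanging $\mu$ and $\nu$ gives the diffeomorphism. The shift $s\mapsto s+\frac13$ only relabels the rays, so it preserves $a'$.

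Since $b_k'=b_k$, (4.3) gives $\gamma_k'=\gamma_k$. Comparing the coefficients of $d\theta_l$ for $l\ne k$, we get $\kappa t_kt_l=\kappa't_k't_l'$. Hence $t_k'=\sigma t_k$ for all $k$, with $\sigma=\sqrt{\kappa/\kappa'}$, and $J'=J/\sigma$ by (4.5). On $\ker J$, (4.2) gives
$$\langle u_k^\perp,da'\rangle=-t_k'\,d\theta_k=\sigma\langle u_k^\perp,da\rangle\quad\text{for all }k.\qquad∎$$

### 4.2 A linear overdetermined system

The fields $X_1=\partial_1$ and $X_2=\partial_2-M\partial_s$ span $\ker J$. Let $\mathcal O\subset\Omega\times\mathbb R$ be open and connected. Borrowing a term from the rigidity theory of frameworks, we call a $C^1$ map $g:\mathcal O\to\mathbb C^2$ a *redrawing* if
$$X_1g=\sigma e_1,\qquad X_2g=\sigma e_2\tag{4.6}$$
for some scalar function $\sigma$. By (4.4), $a'$ is a redrawing on $\mathcal F$. So are the *homotheties* $ca+v$, with $c$ and $v$ constant. The system is linear, and it is preserved by translation and convolution in $s$.

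**Lemma 4.3.** *A redrawing that vanishes on a nonempty open subset of $\mathcal O$ vanishes on $\mathcal O$.*

*Proof.* A *horizontal segment* is a lift of $t\mapsto a+tu$ on which $J=0$. Along it $\dot g=\sigma u$, so $\det(g,u)$ is constant. Let $Z$ be the interior of the zero set of $g$.

If a horizontal segment in $\mathcal O$ ends in $Z$, so do those with nearby starting points and directions. Near its starting point, $\det(g,u)$ therefore vanishes for an open set of directions $u$. So the starting point lies in $Z$.

Any two sufficiently close points of $\mathcal O$ are joined by a chain of horizontal segments in $\mathcal O$. Indeed, one segment adjusts $a$, and the lift of a small square changes $s$ by plus or minus the mass of that square. By connectedness, $Z=\mathcal O$. ∎

**Lemma 4.4.** *Let $g\not\equiv0$ be a redrawing on $\mathcal O$ with $\partial_sg=i\omega g$, where $\omega>0$. Then there is a normalized polynomial $P$ such that $P>0$ and $\omega f=P^{-3/2}$ on the projection of $\mathcal O$.*

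*Proof.* System (4.6) reads
$$\partial_1g_2=0,\qquad\partial_2g_1=i\omega Mg_1,\qquad\partial_1g_1=\partial_2g_2-i\omega Mg_2 .$$
If $g_2\equiv0$, then $g_1$ is locally independent of $a_1$. Since $M$ is strictly decreasing in $a_1$, the second equation forces $g_1\equiv0$. So $g_2\not\equiv0$. Where $g_2\ne0$, the ratio $z=g_1/g_2$ satisfies $\partial_1z=\partial_2g_2/g_2-i\omega M$. The first term is locally independent of $a_1$, whence
$$\partial_1^2\operatorname{Im}z=\omega f.\tag{4.7}$$

The symmetric matrix $T=\operatorname{Re}(g\bar g^T)$ is locally independent of $s$. With $\eta=\operatorname{Re}(\sigma\bar g)$, (4.6) gives
$$\partial_iT_{jk}=\delta_{ij}\eta_k+\delta_{ik}\eta_j .$$
Equality of mixed distributional derivatives implies $\partial_2\eta_1=\partial_1\eta_2=0$ and $\partial_1\eta_1=\partial_2\eta_2$. Hence, locally,
$$\eta=ca+b,\qquad T=A+ba^T+ab^T+c\,aa^T .$$
The constants $A,b,c$ are the same throughout $\mathcal O$, by connectedness.

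Thus $T$ is the Gram matrix of the vectors $(1,0,-a_1)$ and $(0,1,-a_2)$ for the form
$$\mathsf T=\begin{pmatrix}A&-b\\-b^T&c\end{pmatrix}.$$
Put $\Delta=\det\mathsf T$ and $\mathsf Q=\operatorname{adj}\mathsf T$, so that $\operatorname{adj}\mathsf Q=\Delta\mathsf T$ and $\det\mathsf Q=\Delta^2$. Every symmetric form $\mathsf S$ on $\mathbb R^3$ satisfies
$$\mathsf S(v,v)\,\mathsf S(w,w)-\mathsf S(v,w)^2=(\operatorname{adj}\mathsf S)(v\times w,v\times w).$$
Applied to $\mathsf T$, this shows that $Q:=\det T$ equals $\hat a^T\mathsf Q\hat a$. Applied to $\mathsf Q$ with $v=\hat a$ and $w=(1,0,0)$, it gives
$$\tfrac12Q\,\partial_1^2Q-\tfrac14(\partial_1Q)^2=\Delta T_{22}.\tag{4.8}$$

We also have $Q=(\operatorname{Im}g_1\bar g_2)^2$, so $\{Q>0\}$ is nonempty by (4.7). On this set $\operatorname{Im}z=\pm\sqrt Q/T_{22}$, and $T_{22}$ does not depend on $a_1$. Then (4.7) and (4.8) give
$$\omega f=|\Delta|\,Q^{-3/2}.$$
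In particular $\Delta\ne0$. Since $f$ is bounded, $Q$ is bounded away from zero on $\{Q>0\}$. This set is therefore open and closed in $\mathcal O$, so it is all of $\mathcal O$. Take $P=|\Delta|^{-2/3}Q$. ∎

### 4.3 Three points

**Proposition 4.5.** *Let $\mu,\nu$ be $3$-twins. If $a'$ is a homothety on some nonempty open subset of $\mathcal F$, then $\mu=\nu$. Otherwise $\mu$ is $3$-resonant.*

*Proof.* In the first case, Lemmas 4.1 and 4.3 give $a'=\sigma a+v$ on $\mathcal F$ with $\sigma>0$ constant, and $\Omega'=\sigma\Omega+v$. In the coordinates $(a,\theta_0)$, the identity $J'=J/\sigma$ implies
$$\sigma^2m_0'(\sigma a+v,\theta_0)=m_0(a,\theta_0).$$
Differentiating in the direction $u_0$ gives $\sigma^3f'(\sigma a+v)=f(a)$ on $\Omega$. Both measures have mass one, so $\sigma=1$. Then $b_k'=b_k$ forces $v=0$.

In the second case, consider on $U\times\mathbb R$ the Fourier components
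$$g_\omega(a,s)=3\int_0^{1/3}a'(a,s+h)\,e^{-i\omega h}\,dh,\qquad\omega\in6\pi\mathbb Z .$$
They are redrawings, and $\partial_sg_\omega=i\omega g_\omega$. If they vanished for all $\omega\neq0$, then $a'$ would be independent of $s$ on $U\times\mathbb R$, and (4.6) would make it a homothety there. So $g_\omega\not\equiv0$ for some $\omega>0$. By Lemma 4.4, $(\omega f)^{-2/3}$ is a normalized polynomial on $U$, which can hold for only one $\omega>0$. Consequently, in the sense of distributions,
$$La'=0\ \text{ on }U\times\mathbb R,\qquad L=\partial_s(\partial_s^2+\omega^2).$$

This equation propagates to $\mathcal F$. Indeed, suppose that it holds on a nonempty open subset of a box contained in $\mathcal F$. Let $\zeta_\delta$ be a mollifier in $s$. For small $\delta$, the function $a'*L\zeta_\delta$ is a redrawing on a slightly smaller box and vanishes on an open set. It is zero by Lemma 4.3, and letting $\delta\to0$ gives $La'=0$ on the box. We conclude by connectedness of $\mathcal F$.

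On each box in $\mathcal F$ we thus have $a'=G_0(a)+2\operatorname{Re}(e^{i\omega s}G(a))$. The function
$$g=-\frac1{2\omega^2}\,\partial_s(\partial_s+i\omega)\,a'=e^{i\omega s}G(a)$$
is defined on all of $\mathcal F$ and extends $g_\omega$. Locally it is a linear combination of three $s$-translates of $a'$, so it is a redrawing. Lemma 4.4 with $\mathcal O=\mathcal F$ gives $\omega f=P^{-3/2}$ on $\Omega$. In particular
$$\int_\Omega P^{-3/2}=\omega\in6\pi\mathbb Z .$$
If $\mathsf P$ were positive definite, an affine change of variables would give $\int_{\mathbb R^2}P^{-3/2}=2\pi<\omega$. So $P$ is hyperbolic, and $\mu$ is $3$-resonant. ∎

### 4.4 Any number of points

The following consequence of Proposition 4.5 is proved in Appendix A.

**Lemma 4.6.** *Two $3$-twins that coincide on an open half-plane of mass $2/3$ are equal.*

*Proof of Theorem 2.2.* Proposition 3.3 treats resonant targets. Conversely, let $\mu\ne\nu$ be $N$-twins. Let $\tau_j$ be the $j/N$-quantile of the first coordinate under $\mu$. For $0\le j\le N-3$, let $\mu^j$ be the normalized restriction of $\mu$ to the slab $\{\tau_j<x_1<\tau_{j+3}\}$. Define $\nu^j$ in the same way, with the quantiles of $\nu$. All these measures are targets.

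Consider the face of $K_N(\mu)$ exposed by
$$(\underbrace{-e_1,\dots,-e_1}_{j},\,0,0,0,\,e_1,\dots,e_1).$$
A decomposition of $\mu$ gives a point of this face exactly when its first $j$ pieces fill the region to the left of the slab and its last $N-j-3$ pieces fill the region to the right. The projection of the face on the three remaining coordinates is therefore $K_3(\mu^j)$. By (2.1), $\mu^j$ and $\nu^j$ are $3$-twins.

If $\mu^j=\nu^j$ for one $j$, Lemma 4.6 gives equality for the neighboring indices, hence for all indices, and then $\mu=\nu$. So $\mu^j\ne\nu^j$ for every $j$. By Proposition 4.5, on the part of $\Omega$ in the $j$-th slab,
$$2\pi Nk_j\,f=P_j^{-3/2}$$
for a positive integer $k_j$ and a hyperbolic $P_j$. Consecutive slabs overlap, so the $P_j$ are proportional. Being normalized, they are equal, and then so are the $k_j$. Thus $\mu$ is $N$-resonant. ∎

## 5 Beyond uniform planar quantization

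**Other weights.** By continuity, the last identity in (2.1) also holds when points coincide. So the rotations of $\mu_\alpha$ are at equal distance from any discrete measure whose weights are multiples of $1/N$. Taking a common denominator, we see that no finite list of rational weight vectors suffices to identify all planar targets. With optimized weights, two points suffice [8].

**Two points.** The hypothesis $N\ge3$ in Theorem 2.2 is needed. Reflecting a target through its mean exchanges the two coordinates of each point of $K_2$, and so produces a $2$-twin.

**Other dimensions.** Resonance is a planar phenomenon. On the line, $B_N$ records only the means of $N$ quantile intervals, so every target has twins. Under Assumption 1 in dimension at least three, twins have twin planar marginals. If the plane contains a direction exposing a single point of $\overline\Omega$, the marginal density has infimum zero and is not resonant. Such directions are dense, so for $N\ge3$ Theorem 2.2 makes the two Fourier transforms agree.

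## 6 Conclusion

For $N\ge3$, the Lloyd map determines a planar target unless the target is a normalized hyperbolic area whose cells have trivial holonomy. The exceptions exist for every $N$ and include explicit semi-algebraic densities. We have not shown that the family in Proposition 3.3 contains all the twins of a resonant target. The converse also relies on continuity of the density and convexity of the support, so the classification remains open for the full subanalytic class of [10].

## A Additional proofs

*Proof of Lemma 4.1.* **Projection.** Fix $a\in\Omega$. The three closed sets $\{s:\theta_{k+1}-\theta_k\ge\pi\}$ are pairwise disjoint and are translates of one another. They cannot cover the connected set $\mathbb R$.

**The disc $U$.** We use a strict form of the centerpoint argument [11]. For a unit vector $e$, let $\tau(e)$ be the $2/3$-quantile of $\langle x,e\rangle$, which is continuous in $e$. The function $\Psi(a)=\max_e(\langle a,e\rangle-\tau(e))$ is convex and coercive. At a minimizer $a$, the origin is a convex combination of at most three maximizing directions $e^i$. The half-planes $\{\langle x-a,e^i\rangle\ge0\}$ then cover the plane.

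Suppose that $\Psi(a)\ge0$. Each of these half-planes has mass at most $1/3$. So there are three of them, each has mass exactly $1/3$, their overlaps are null, and $\Psi(a)=0$. Every half-plane bounded by a line through $a$ then has mass at least $1/3$, so $a\in\Omega$. But two of the three half-planes overlap in a sector at $a$, which has positive mass. This contradiction gives $\Psi(a)<0$. Any disc $U\subset\{\Psi<0\}$ is suitable.

**Connectedness.** Use the coordinates $(a,\theta_0)$ and the open map $(a,\theta_0)\mapsto(\theta_0,\langle a,u_0^\perp\rangle)$, which records the line of the first ray. The two sectors adjacent to this ray have angles less than $\pi$ exactly when both sides of the line have mass greater than $1/3$. Such lines form a connected region between two continuous graphs. It suffices to show that the fiber in $\mathcal F$ over each of them is a nonempty interval.

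Move $a$ along the line in the direction $u_0$. Then $J=0$, and (4.2) gives $t_k\dot\theta_k=\sin(\theta_k-\theta_0)$. So $\theta_1$ increases, $\theta_2$ decreases, and the fiber is an interval.

If the fiber were empty, let $a$ tend to the point $a_+$ where the line leaves $\Omega$. We would obtain two sectors at $a_+$, one on each side of the ray $a_++\mathbb R_+u_0$, each of mass $1/3$ and with total angle at most $\pi$. A segment joining points of $\Omega$ interior to these two sectors would cross the ray. This contradicts convexity, since the ray misses $\Omega$. ∎

*Proof of Lemma 4.6.* After a rotation, the half-plane is $E=\{x_1<c\}$. Choose $c_0<c$ with $\mu(\{x_1<c_0\})=1/3$. Take $\theta_0=\pi/2$ and an apex in $\Omega$ on the line $x_1=c_0$. Then $C_0$ is a half-plane, and the other two angles are less than $\pi$. Moving the apex slightly to the right gives a fan in $\mathcal F$ with $C_0\cap\overline{\Omega\cup\Omega'}\subset E$. This inclusion persists on an open subset of $\mathcal F$.

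On that subset, the translated sectors $C_0$ and $C_0'$ have the same mass and the same first moment under $\nu$. Suppose that $a'\ne a$. Both apexes lie in $\Omega'$, so the sectors are not nested. Then $C_0\setminus C_0'$ and $C_0'\setminus C_0$ have equal positive mass and lie on opposite sides of a line. Their first moments differ, a contradiction. Thus $a'=a$ on an open set, and Proposition 4.5 gives $\mu=\nu$. ∎

## References

[1] H. Auerbach. Sur un problème de M. Ulam concernant l'équilibre des corps flottants. *Studia Math.*, 7, 1938.

[2] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

[3] I. Bárány, P. Blagojević, and A. Szűcs. Equipartitioning by a convex 3-fan. *Adv. Math.*, 223, 2010.

[4] G. Bor and M. Levi. Hill's equation, tire tracks and rolling cones. *Nonlinearity*, 33, 2020.

[5] D. P. Bourne, T. Gallouët, Q. Mérigot, and A. Natale. Semi-discrete convex order and Laguerre tessellation fitting. arXiv:2606.29913, 2026.

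[6] D. P. Bourne, M. Pearce, and S. M. Roper. Inverting Laguerre tessellations: recovering tessellations from the volumes and centroids of their cells using optimal transport. arXiv:2406.00871, 2024.

[7] S. Dann, O. Herscovici, and S. Myroshnychenko. Flotation rigidity for convex polytopes. arXiv:2605.09776, 2026.

[8] Y. Liu and G. Pagès. Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function. *Bernoulli*, 26, 2020.

[9] Q. Mérigot, F. Santambrogio, and C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. *NeurIPS*, 34, 2021.

[10] L. Portales, E. Cazelles, and E. Pauwels. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744, 2024.

[11] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21, 1946.

[12] D. Ryabogin. A negative answer to Ulam's Problem 19 from the Scottish Book. *Ann. of Math.*, 195, 2022.

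[13] F. Wegner. Floating bodies of equilibrium I. arXiv:physics/0203061, 2002.

[14] Two-point measures and isometric rigidity of Wasserstein spaces. arXiv:2612.25660, 2026.
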